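# PERTURBED OPTIMIZATION WITH FINITELY MANY VARIABLES: A GENERIC NO-GAP THEOREM UNDER A DIRECTIONAL CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $C^2$ optimization problems in $\mathbb R^n$ with a constraint $G(x,u)\in K$, where $K$ is an arbitrary closed convex subset of a Banach space. For almost every value of the scalar parameter $u$ and of a linear term added to the cost, we prove the following at each local solution satisfying the directional constraint qualification. The parabolic upper estimate of the value function, written with outer second-order tangent sets, is exact. The associated auxiliary problem gives the derivative of exact and approximate solutions, and the second-order optimality conditions have no gap. No second-order condition and no regularity of $K$ are assumed. Exactness fails for inner tangent sets, and it fails with infinitely many variables. The proof rests on a refinement of Alexandrov's theorem, given in the appendix: every closed proper convex function on $\mathbb R^m$ is parabolically regular at almost every point of the graph of its subdifferential.

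**Key words.** sensitivity analysis, value function, second-order tangent sets, directional constraint qualification, parabolic regularity, Alexandrov's theorem

**AMS subject classifications.** 26B25, 49J52, 49K40, 90C31, 90C34

**1. Introduction.** We consider the family of optimization problems

$$(P_{a,u})\qquad \min_x\{f(x,u)-\langle a,x\rangle:\ G(x,u)\in K\},$$

where $x,a\in\mathbb R^n$ and $u\in\mathbb R$. The mappings $f$ and $G$ are of class $C^2$, with values in $\mathbb R$ and in a Banach space $Y$, and $K\subset Y$ is closed and convex.

Under a directional constraint qualification, Bonnans and Cominetti [3] used feasible parabolic paths to bound the value function from above up to second order in $u$. Their bound involves the curvature of $K$ through the "$\sigma$-term" of Kawasaki [15] and Cominetti [8]. They proved it exact under assumptions that make this term irrelevant, and they asked whether an expansion may hold in the presence of curvature. For this they proposed a hypothesis (H) on $K$, for which they had no general test.

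The later answers restrict the set $K$. Hypothesis (H) developed into second-order regularity [5, 6, 7], which holds for polyhedra and for the semidefinite cone. A more general theory rests on parabolic regularity [16, 20]. In semi-infinite programming, exact expansions are known when the dependence on the index is smooth and the contact set is well behaved [4, 7]. Some restriction is unavoidable in a statement about all data, since even the projection onto a planar convex set may lack directional derivatives [22].

The restriction may be put on the data instead. Generic second-order theories exist for finitely many sufficiently smooth constraints [23] and for semialgebraic problems [2, 11]. They rely on a smooth manifold of active constraints, which a general convex set does not provide. For general convex functions, Alexandrov's theorem [1] and its extension by Rockafellar [19] give generalized second derivatives almost everywhere; see [21] for a related result on minimizers. These derivatives are attained along paths that are merely tangent to a given direction. They do not tell us whether parabolic paths are optimal, that is, whether the $\sigma$-term is the correct curvature.

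We show that it is, for every $K$ and almost every $(a,u)$, provided that second-order tangent sets are taken along sequences. The only hypothesis at the local solution under study is the directional constraint qualification. Existence of multipliers, quadratic growth, the expansion of the value function, and differentiability of solutions all become conclusions. The constraints themselves are not put in general position. In particular, the result covers semi-infinite programs that are merely continuous in the index.

The passage to sequences is necessary. We construct a convex body in $\mathbb R^3$ for which the estimate in its original form [3] is strict on a set of data of positive measure. Hypothesis (H) fails for all these data, so our theorem cannot be obtained by showing that (H) is generic. A second example shows that the number of variables must be finite.

The main step is the theorem on convex functions proved in the appendix. The reduction to it, in §§2–5, uses exact penalization and the area formula. Applications are in §6, the examples in §7, and a summary in §8.

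We write $z=(x,u)\in\mathbb R^m$ with $m=n+1$, and

$$f_a(z):=f(z)-\langle a,x\rangle,\qquad \mathcal L(z,\lambda):=f_a(z)+\langle\lambda,G(z)\rangle,\qquad \mathcal F:=\{z:G(z)\in K\}.$$

Given $z_0=(x_0,u_0)\in\mathcal F$, we set $y_0:=G(z_0)$. Derivatives without argument are taken at $z_0$, with respect to $z$ unless a subscript says otherwise. The tangent and normal cones to $K$ are $T_K$ and $N_K$, and the set of multipliers is

$$\Lambda_0:=\{\lambda\in N_K(y_0):\mathcal L'_x(z_0,\lambda)=0\}.$$

The value and solution set of a problem $(P)$ are $v(P)$ and $S(P)$. The support function of a set $T$ is $\sigma(\cdot,T)$, equal to $-\infty$ if $T$ is empty. The Euclidean unit ball is $\mathbb B$, and $|E|$ is the Lebesgue measure of $E$.

For a sequence $\tau=(t_i)\downarrow0$, the sequential second-order tangent set [7] is the closed convex set

$$T^2_\tau(y,h):=\{w\in Y:\ \operatorname{dist}(y+t_ih+\tfrac12t_i^2w,K)=o(t_i^2)\}.$$

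The intersection of these sets over all $\tau$ is the *inner* set $T^2_K(y,h)$ used in [3]. Their union is the *outer* set $O^2_K(y,h)$.

**2. Approximating problems and their duals.** Fix $a$ and $z_0\in\mathcal F$. The directional constraint qualification reads

$$0\in\operatorname{int}\,[\,y_0+G'(\mathbb R^n\times(0,\infty))-K\,].\tag{DCQ}$$

Following [3], we introduce the problems

$$(L)\qquad\min_d\{f_a'(d,1):\ G'(d,1)\in T_K(y_0)\},$$

$$(L^\tau_d)\qquad\min_w\{f_a'(w,0)+f''(d,1)(d,1):\ G'(w,0)+G''(d,1)(d,1)\in T^2_\tau(y_0,G'(d,1))\},$$

$$(Q^\tau)\qquad\min\{v(L^\tau_d):\ d\in S(L)\}.$$

Here $f_a'(d,1)$ is the derivative at $z_0$ applied to $(d,1)$, and similarly for the other terms. We write $(Q)$ and $(\hat Q)$ for the last problem when $T^2_\tau$ is replaced by the inner and by the outer set, respectively. Thus

$$v(\hat Q)=\inf_\tau v(Q^\tau)\le v(Q).$$

The estimate of [3, Prop. 2.1] bounds the increment of the value between $u_0$ and $u_0+t$ by $t\,v(L)+\frac12t^2v(Q)+o(t^2)$ as $t\downarrow0$, when these numbers are finite.

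We use three known consequences of (DCQ).

- (F1) If $x_t=x_0+O(t)$ as $t\downarrow0$, there are points $(\tilde x_t,u_0+t)\in\mathcal F$ with $\|\tilde x_t-x_t\|=O(\operatorname{dist}(G(x_t,u_0+t),K))$ [3, Thm. B.5].
- (F2) One has $v(L)=\sup\{\mathcal L'_u(z_0,\lambda):\lambda\in\Lambda_0\}$, which is $-\infty$ if $\Lambda_0=\emptyset$. This is [3, Prop. 3.1], whose proof involves only the linearized data.
- (F3) There is $c$ such that $\operatorname{dist}(z,\mathcal F)\le c\operatorname{dist}(G(z),K)$ near $z_0$. This is Robinson's theorem [17], applied in the joint variable $z$.

Suppose now that $\Lambda_0\neq\emptyset$ and that $\mathcal L'_u(z_0,\cdot)$ takes a single value $p$ on $\Lambda_0$. We shall see that this is the generic situation. Set

$$\Delta(z):=f_a(z)-f_a(z_0)-p(u-u_0),\qquad \mathcal C:=\{\zeta\in\mathbb R^m:\ G'\zeta\in T_K(y_0),\ \Delta'\zeta=0\},$$

and, for $\zeta\in\mathcal C$,

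$$\Gamma_\tau(\zeta):=\inf_{W\in\mathbb R^m}\{\Delta'W+f''\zeta\zeta:\ G'W+G''\zeta\zeta\in T^2_\tau(y_0,G'\zeta)\}.\tag{1}$$

The next statement is the sequential form of [3, Prop. 4.2].

PROPOSITION 2.1. *In this situation, and under* (DCQ):

(a) *For every $\tau$ and $\zeta\in\mathcal C$,*

$$\Gamma_\tau(\zeta)=\max_{\lambda\in\Lambda_0}\ \{\mathcal L''(z_0,\lambda)\zeta\zeta-\sigma(\lambda,T^2_\tau(y_0,G'\zeta))\}.\tag{2}$$

(b) *One has $v(L)=p$ and $S(L)=\{d:(d,1)\in\mathcal C\}$. For $d\in S(L)$ one has $v(L^\tau_d)=\Gamma_\tau(d,1)$, and $(L^\tau_d)$ has a solution if the infimum in* (1) *is attained.*

*Proof.* Let $h:=G'\zeta$ and $T:=T^2_\tau(y_0,h)$. If $T$ is empty, both sides of (2) are $+\infty$. Otherwise let $w\in T$, and take $y_i=y_0+t_ih+\frac12t_i^2w+o(t_i^2)$ in $K$. For $y\in K$ and $\alpha,\beta>0$, the points

$$(1-\alpha t_i)y_i+\alpha t_i\,(y_0+\beta t_i(y-y_0))$$

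lie in $K$ for large $i$. Hence $w+2\alpha(\beta(y-y_0)-h)\in T$. As $T$ is closed and $h\in T_K(y_0)$, we obtain

$$T+T_K(y_0)+\mathbb Rh\subset T.\tag{3}$$

By (3) and (DCQ), $T-G'\mathbb R^m=Y$. Thus (1) remains feasible under every translation of its constraint, and the convex duality theorem [3, Thm. A.2] applies. It gives (2), with the maximum taken over all $\lambda\in Y^*$ such that $\Delta'+G'^*\lambda=0$. By (3), $\sigma(\lambda,T)=+\infty$ unless $\lambda\in N_K(y_0)$. The remaining $\lambda$ form the set $\Lambda_0$, which proves (a).

The first two claims in (b) follow from (F2). If $\zeta=(d,1)$ and $W=(w,\omega)$ is feasible in (1), then $W-\omega\zeta$ is feasible by (3). It has the same cost, and its last component is zero. This proves the other claims. □

**3. Regular parameters.** We first describe the tool from convex analysis. Call $\psi:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ *admissible* if $\psi-\frac12\|\cdot\|^2$ is closed, proper, and convex. Its conjugate $g:=\psi^*$ then has a 1-Lipschitz gradient. For $q\in\mathbb R^m$ and $z=\nabla g(q)$, the nonnegative functions

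$$g_q(k):=g(q+k)-g(q)-\langle z,k\rangle,\qquad \psi_q(\zeta):=\psi(z+\zeta)-\psi(z)-\langle q,\zeta\rangle$$

are conjugate to each other.

At almost every $q$ the map $\nabla g$ has a derivative $H=H(q)$, which is symmetric and satisfies $0\le H\le I$. At such a point, Fenchel's inequality $\psi_q(s\zeta)\ge s^2\langle\zeta,e\rangle-g_q(se)$ gives

$$\liminf_{s\to0,\ \zeta'\to\zeta}\frac{2\psi_q(s\zeta')}{s^2}\ \ge\ \sup_e\,[2\langle\zeta,e\rangle-\langle He,e\rangle]=\begin{cases}\langle He,e\rangle&\text{if }\zeta=He,\\+\infty&\text{if }\zeta\notin\operatorname{range}H.\end{cases}\tag{4}$$

The case of equality in Fenchel's inequality gives

$$\psi_q(\nabla g(q+k)-\nabla g(q))=\tfrac12\langle Hk,k\rangle+o(\|k\|^2).\tag{5}$$

So the bound (4) is attained along a path $tHe+o(t)$. We need to attain it along a parabola. This is the difficulty when $H$ is singular, because $\psi_q$ is then infinitely curved in some directions, and an error $o(t)$ can be expensive. The following result is proved in the appendix.

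THEOREM A.5. *Let $\psi$ be admissible. For almost every $q$, the matrix $H=H(q)$ exists and there is a sequence $t_i\downarrow0$ with the following property. For every $e\in\mathbb R^m$ there is a convergent sequence $(w_i)$ such that*

$$\psi_q(t_iHe+t_i^2w_i)=\tfrac12t_i^2\langle He,e\rangle+o(t_i^2).$$

We apply it to the penalty functions

$$\psi^j(z):=f(z)+j\operatorname{dist}(G(z),K)+\tfrac12r_j\|z\|^2\quad(z\in j\mathbb B),\qquad j=1,2,\dots,$$

extended by $+\infty$. The function $\operatorname{dist}(G(z),K)$ is the supremum of $\langle\mu,G(z)\rangle-\sigma(\mu,K)$ over $\|\mu\|\le1$, and $f'',G''$ are bounded on $j\mathbb B$. We can therefore fix $r_j>0$ so that $\psi^j$ is admissible.

Let $g^j$ be its conjugate. Define a Lipschitz map $\Pi_j:\mathbb R^m\to\mathbb R^m$ by

$$\Pi_j(q):=\big([q-r_j\nabla g^j(q)]_x,\ [\nabla g^j(q)]_u\big),$$

where the subscripts select components. For a compact set $B\subset\mathbb R^n$, let

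$$v_B(a,u):=\inf\{f_a(x,u):x\in B,\ (x,u)\in\mathcal F\}.$$

We say that $(a,u)$ is *regular* if the following two conditions hold.

- (R1) There is no closed ball $B$ with rational center and radius for which $v_B(a,\cdot)$ is finite at $u$ and has right derivative $-\infty$ there.
- (R2) For every $j$, each $q\in\Pi_j^{-1}(a,u)$ satisfies the conclusion of Theorem A.5 for $\psi^j$, and $\Pi_j'(q)$ is invertible.

PROPOSITION 3.1. *Almost every $(a,u)$ is regular.*

*Proof.* A Lipschitz map of $\mathbb R^m$ into itself preserves null sets. By the area formula [13], it also sends the points where its derivative is singular to a null set. This gives (R2).

The function $v_B$ is lower semicontinuous. Hence the failure of (R1) for $B$ can be tested with rational increments, and it defines a Borel set. For fixed $a$, the section of this set is a countable union of sets on each of which $v_B(a,\cdot)$ is bounded and decreasing. Each such restriction extends to a monotone function, which has a finite derivative almost everywhere. So these sets are null, and Fubini's theorem concludes. □

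PROPOSITION 3.2. *Let $(a,u_0)$ be regular and let* (DCQ) *hold at $z_0=(x_0,u_0)\in\mathcal F$.*

(a) *If $x_0$ is a local solution of $(P_{a,u_0})$, then $\Lambda_0\ne\emptyset$.*

(b) *If $\Lambda_0\ne\emptyset$, then $\mathcal L'_u(z_0,\cdot)$ takes a single value $p$ on $\Lambda_0$. For all large $j$, the point $q:=(a,p)+r_jz_0$ satisfies $\nabla g^j(q)=z_0$ and $\Pi_j(q)=(a,u_0)$.*

*Proof.* (a) Take a rational ball $B$ that contains $x_0$ in its interior and on which $x_0$ is optimal. By (F1), the upper right derivative of $v_B(a,\cdot)$ at $u_0$ is at most $v(L)$. Now use (F2) and (R1).

(b) Let $\lambda\in\Lambda_0$, $p:=\mathcal L'_u(z_0,\lambda)$, and $j>\max\{\|\lambda\|,\|z_0\|\}$. Since $\lambda\in N_K(y_0)$,

$$\psi^j(z)\ge f(z)+\langle\lambda,G(z)-y_0\rangle+\tfrac12r_j\|z\|^2,$$

with equality at $z_0$. The right side has gradient $q$ at $z_0$. Hence $q\in\partial\psi^j(z_0)$, which gives the two identities. If two multipliers gave different values of $p$, then $\Pi_j$ would equal $(a,u_0)$ on a segment for large $j$. This contradicts (R2). □

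**4. The curvature term and optimality conditions.** Throughout this section $(a,u_0)$ is regular, (DCQ) holds at $z_0\in\mathcal F$, and $\Lambda_0\neq\emptyset$.

Let $c$ be as in (F3), and let $\ell$ be a Lipschitz constant of $\Delta$ near $z_0$. Fix $j\ge c\ell+1$ and $q$ as in Proposition 3.2(b), and drop the index $j$ from $\psi,g,r,\Pi$. Near $z_0$ we have

$$\psi_q(z-z_0)=\Delta(z)+j\operatorname{dist}(G(z),K)+\tfrac12r\|z-z_0\|^2.\tag{6}$$

With $H=H(q)$, define

$$\Gamma(\zeta):=\langle He,e\rangle-r\|\zeta\|^2\ \text{ if }\zeta=He,\qquad\Gamma(\zeta):=+\infty\ \text{ if }\zeta\notin\operatorname{range}H.$$

LEMMA 4.1. (a) *If $z_i=z_0+s_i\zeta_i\in\mathcal F$, with $0\neq s_i\to0$ and $\zeta_i\to\zeta$, then $\liminf2\Delta(z_i)/s_i^2\ge\Gamma(\zeta)$.*

(b) *For small $k$, the point $z(k):=\nabla g(q+k)=z_0+Hk+o(\|k\|)$ belongs to $\mathcal F$, and*

$$\Delta(z(k))=\tfrac12\Gamma(Hk)+o(\|k\|^2).$$

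*Proof.* Part (a) follows from (4) and (6).

The point $z(k)$ minimizes $\psi_q(\cdot-z_0)-\langle k,\cdot\rangle$. Put $\delta:=\operatorname{dist}(G(z(k)),K)$, and compare $z(k)$ with a point of $\mathcal F$ at distance at most $c\delta$. By (6), we get $j\delta\le(\ell+o(1))c\delta$ as $k\to0$. Hence $\delta=0$ for small $k$. The expansion follows from (5) and (6). □

We can now identify the $\sigma$-term.

PROPOSITION 4.2. *The range of $H$ is contained in $\mathcal C$, and $\Gamma_\tau\ge\Gamma$ on $\mathcal C$ for every $\tau$. There is a sequence $\bar\tau$ for which $\Gamma_{\bar\tau}=\Gamma$ on $\mathcal C$ and the infimum in* (1) *is attained whenever it is finite.*

*Proof.* The inclusion follows from Lemma 4.1(b) with $k=se$, $s\downarrow0$.

Let $\zeta\in\mathcal C$, and let $W$ be feasible in (1) for $\tau=(t_i)$. By (F3), there are points $z_i=z_0+t_i\zeta+\frac12t_i^2W+o(t_i^2)$ in $\mathcal F$. The quotient $2\Delta(z_i)/t_i^2$ tends to the cost of $W$. Lemma 4.1(a) gives $\Gamma_\tau(\zeta)\ge\Gamma(\zeta)$.

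Now let $\bar\tau=(t_i)$ be given by Theorem A.5, and let $\zeta=He$. By (6), there are points $z_i=z_0+t_i\zeta+t_i^2w_i$, with $w_i\to w$, such that

$$\Delta(z_i)+j\delta_i=\tfrac12t_i^2\Gamma(\zeta)+o(t_i^2),\qquad\delta_i:=\operatorname{dist}(G(z_i),K).\tag{7}$$

Since $G'\zeta\in T_K(y_0)$, we have $\delta_i=o(t_i)$. Choose $z_i'\in\mathcal F$ with $\|z_i'-z_i\|\le c\delta_i$. Then $z_i'=z_0+t_i\zeta+o(t_i)$ and

$$\Delta(z_i')+\delta_i\le\Delta(z_i)+j\delta_i.$$

Lemma 4.1(a) and (7) force $\delta_i=o(t_i^2)$. Therefore $W=2w$ is feasible in (1), and by (7) its cost is $\Gamma(\zeta)$. □

Thus $\min_\tau\Gamma_\tau$ is a quadratic form on a subspace of $\mathcal C$ and equals $+\infty$ on the rest of $\mathcal C$. This form is also nondegenerate in the variable $x$.

LEMMA 4.3. *The form $\Gamma(\cdot,0)$ is nondegenerate on $X_0:=\{d:(d,0)\in\operatorname{range}H\}$. Moreover, there are $e_0$ and $d_0$ such that $He_0=(d_0,1)$ and*

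$$\Gamma(d_0+d,1)=\Gamma(d_0,1)+\Gamma(d,0)\qquad\text{for all }d\in\mathbb R^n.\tag{8}$$

*Proof.* The symmetric bilinear form associated with $\Gamma$ on the range of $H$ is $b(He,\zeta')=\langle e-rHe,\zeta'\rangle$. Also,

$$\Pi'(q)e=([e-rHe]_x,[He]_u).$$

By (R2), there is $e_0$ with $\Pi'(q)e_0=(0,1)$. Then $He_0=(d_0,1)$ is $b$-orthogonal to $X_0\times\{0\}$. This gives (8), both sides being infinite when $d\notin X_0$.

Suppose that $\zeta=(d,0)=He$ is $b$-orthogonal to $X_0\times\{0\}$. It is also $b$-orthogonal to $He_0$, and hence to the whole range of $H$. This means that $H(e-r\zeta)=0$, that is, $H(r\zeta)=\zeta$. Then $\Pi'(q)(r\zeta)=0$, so $\zeta=0$. □

THEOREM 4.4. *Let $(a,u_0)$ be regular, let* (DCQ) *hold at $z_0\in\mathcal F$, and let $\Lambda_0\neq\emptyset$. The following are equivalent:*

(i) *$x_0$ is a local solution of $(P_{a,u_0})$;*

(ii) *the right side of* (2) *is nonnegative for all $\tau$ and all $\zeta=(d,0)\in\mathcal C$;*

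(iii) *it is positive for all $\tau$ and all nonzero $\zeta=(d,0)\in\mathcal C$;*

(iv) *for some $\alpha>0$, one has $f_a(x,u_0)\ge f_a(z_0)+\alpha\|x-x_0\|^2$ at all feasible $x$ near $x_0$.*

*Proof.* By Propositions 2.1 and 4.2, (ii) says that $\Gamma(\cdot,0)$ is positive semidefinite on $X_0$, and (iii) says that it is positive definite. They are equivalent by Lemma 4.3.

If (iv) fails, Lemma 4.1(a) yields a unit vector $d$ with $\Gamma(d,0)\le0$. So (iii) implies (iv), which implies (i).

Assume (i), and let $(d,0)=He$. The last component of $z(s(e+\theta e_0))-z_0$ is $s\theta+o(s)$, uniformly for $|\theta|\le1$. By continuity it vanishes for some $\theta=\theta_s$, with $\theta_s\to0$ as $s\downarrow0$. At these points $\Delta\ge0$. Lemma 4.1(b) then gives $\Gamma(d,0)\ge0$, which is (ii). □

*Remark.* If $f$ and $G$ do not depend on $u$, then (DCQ) is Robinson's condition. So for almost every $a$, the necessary condition of [8, 15], taken along all sequences, is also sufficient at every stationary point satisfying Robinson's condition.

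**5. Expansion of the value function and of suboptimal solutions.** Let $(a,u_0)$ be regular, and let $x_0$ be a local solution satisfying (DCQ). By Proposition 3.2 and Theorem 4.4, there is a compact neighborhood $B$ of $x_0$ on which $x_0$ is the only solution. Fix any such $B$, and write $v(u):=v_B(a,u)$.

A path $x_t\in B$ is called *$o(t^2)$-optimal* if $(x_t,u_0+t)\in\mathcal F$ and $f_a(x_t,u_0+t)=v(u_0+t)+o(t^2)$.

THEOREM 5.1. *Under these assumptions:*

(a) *As $t\to0$ from either side,*

$$v(u_0+t)=v(u_0)+t\,v(L)+\tfrac12t^2v(\hat Q)+o(t^2),\tag{9}$$

*where $v(L)$ and $v(\hat Q)$ are finite and*

$$v(\hat Q)=\min_\tau\ \min_{d\in S(L)}\ \max_{\lambda\in\Lambda_0}\ \{\mathcal L''(z_0,\lambda)(d,1)(d,1)-\sigma(\lambda,T^2_\tau(y_0,G'(d,1)))\}.\tag{10}$$

(b) *Problem $(\hat Q)$ has a unique solution $d_0$, and every $o(t^2)$-optimal path satisfies $x_t=x_0+td_0+o(t)$.*

(c) *There are $w_0$ and an $o(t^2)$-optimal path such that $x_t=x_0+td_0+\frac12t^2w_0+o(t^2)$ along some sequence $t\downarrow0$.*

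*Proof.* By Propositions 2.1 and 4.2, the cost of $(\hat Q)$ at $d\in S(L)$ is $\Gamma(d,1)$. The form $\Gamma(\cdot,0)$ is positive definite by Theorem 4.4. So (8) shows that the vector $d_0$ of Lemma 4.3 is the only solution. Hence $v(\hat Q)=\Gamma(d_0,1)$, and (10) holds with the minimum attained at $\bar\tau$.

The last component of $z(se_0)-z_0$ is continuous in $s$ and equals $s+o(s)$. It therefore takes each small value $t$ at some $s=t+o(t)$. Lemma 4.1(b) gives the inequality "$\le$" in (9).

Let $x_t$ be $o(t^2)$-optimal; exact minimizers provide such a path. The inequality just proved gives

$$\Delta(x_t,u_0+t)\le\tfrac12t^2\Gamma(d_0,1)+o(t^2).\tag{11}$$

Every cluster point of $x_t$ is then optimal in $B$ for $u=u_0$, so $x_t\to x_0$.

If $(x_t-x_0)/t$ were unbounded, (11) and Lemma 4.1(a) would give a unit vector $d$ with $\Gamma(d,0)\le0$. So this quotient is bounded. For the same reasons, each of its cluster points $d$ satisfies $\Gamma(d,1)\le\Gamma(d_0,1)$, and hence equals $d_0$. This proves (b). Lemma 4.1(a) now gives "$\ge$" in (9).

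Finally, $(L^{\bar\tau}_{d_0})$ has a solution $w_0$ by Propositions 2.1(b) and 4.2. Apply (F1) to $x_0+td_0+\frac12t^2w_0$. Along $\bar\tau$ the correction is $o(t^2)$, and the corrected points are $o(t^2)$-optimal by (9). For the other values of $t$, take exact minimizers. □

COROLLARY 5.2. *Suppose that the feasible sets are bounded, locally uniformly in $u$, and that* (DCQ) *holds on $\mathcal F$. For almost every $(a,u_0)$ such that $(P_{a,u_0})$ is feasible, this problem has a unique global solution, and Theorem* 5.1 *holds for the global value function.*

*Proof.* The global value is a Borel function of $(a,u)$. It is concave in $a$, and each solution $x$ gives the supergradient $-x$. So the solution is unique almost everywhere. Now take for $B$ a large ball. □

**6. Semi-infinite programs and metric projections.** Let $\Omega$ be a compact metric space, and consider the constraints

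$$G(x,u;\omega)\le0\qquad(\omega\in\Omega).$$

Assume that $G$ and its first two derivatives in $(x,u)$ are continuous in $(x,u,\omega)$. Here $K$ is the cone of nonpositive functions in $Y=C(\Omega)$, and the multipliers are nonnegative measures on the active set. Condition (DCQ) holds if some $d$ satisfies $G'(z_0;\omega)(d,1)<0$ at all active $\omega$.

The sequential version of Kawasaki's envelope function [15] (see also [7]) is

$$E_\tau(d,\omega):=\limsup_{i\to\infty,\ \omega'\to\omega}\ \frac2{t_i^2}\,[\,G(z_0;\omega')+t_iG'(z_0;\omega')(d,1)\,],$$

where $\omega'=\omega$ is allowed.

COROLLARY 6.1. *For almost every $(a,u_0)$, Theorem* 5.1 *holds at each local solution satisfying* (DCQ), *with*

$$v(\hat Q)=\min_{\tau,d}\ \max_{\lambda\in\Lambda_0}\Big\{\mathcal L''(z_0,\lambda)(d,1)(d,1)+\int_\Omega E_\tau(d,\omega)\,d\lambda(\omega)\Big\}.$$

*The minimum is over all $\tau$ and $d\in S(L)$ such that $E_\tau(d,\cdot)<+\infty$ on $\Omega$.*

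*Proof.* By compactness of $\Omega$, the set $T^2_\tau(y_0,G'(d,1))$ consists of the continuous functions $w\le-E_\tau(d,\cdot)$. The function $E_\tau(d,\cdot)$ is upper semicontinuous. If it takes the value $+\infty$, the set is empty. Otherwise it is a decreasing limit of continuous functions, and monotone convergence identifies the support function in (10). □

Our second application is the formula for the derivative of a projection, known for second-order regular sets [5]. It holds almost everywhere for all convex sets in finite dimension.

COROLLARY 6.2. *Let $K\subset\mathbb R^m$ be nonempty, closed, and convex, with metric projection $P_K$. For almost every $y$, with $x=P_K(y)$, and for every $h$, the vector $P_K'(y)h$ is the unique solution of*

$$\min_d\{\|d-h\|^2-\sigma(y-x,O^2_K(x,d)):\ d\in T_K(x),\ d\perp y-x\}.$$

*Proof.* Let $\psi$ equal $\frac12\|\cdot\|^2$ on $K$ and $+\infty$ elsewhere. Then $\nabla g=P_K$, and $\psi_y(\zeta)=\frac12\|\zeta\|^2-\langle y-x,\zeta\rangle$ on $K-x$.

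Let $H=P_K'(y)$. Every vector $He$ is feasible in the problem above, by (5). For feasible $d$, (4) and Theorem A.5 show that $\|d\|^2-\sigma(y-x,O_K^2(x,d))$ equals the right side of (4) at $\zeta=d$. It remains to minimize $\langle He,e\rangle-2\langle He,h\rangle$, which gives $d=He=Hh$. □

**7. Limits of the theorem.** We first show that $(\hat Q)$ cannot be replaced by $(Q)$. Write

$$\delta^2g(q;k):=g(q+k)+g(q-k)-2g(q),$$

and let $e_1,e_2$ be the standard basis of $\mathbb R^2$.

LEMMA 7.1. *There is a convex function $g\in C^2(\mathbb R^2)$, equal to a positive definite quadratic form outside the unit square, with the following property. For all $q$ in a subset $E$ of the square of positive measure, there are $k_j\to0$ such that*

$$\langle g''(q)e_1,k_j\rangle\neq0,\qquad\delta^2g(q;k_j)=o(\langle g''(q)e_1,k_j\rangle^2).\tag{12}$$

*Proof.* We use the standard lamination of Hessians (see, e.g., [9]). Suppose that a smooth function has constant Hessian $H$ on a bounded open set. Suppose also that $H=\pi H^++(1-\pi)H^-$, where $0<\pi<1$ and the matrices $H^\pm=H+\beta^\pm\xi\xi^T$ are positive definite. Add to the function the term

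$$N^{-2}\chi(q)\,\eta(N\langle\xi,q\rangle).$$

Here $\chi$ is a cutoff supported in the set and equal to 1 on most of it. The function $\eta$ is smooth and periodic, with $\eta''$ between $\beta^-$ and $\beta^+$ and equal to one of them on most of a period.

For large $N$, this change is arbitrarily small in the uniform norm, and the Hessian stays arbitrarily near the segment $[H^-,H^+]$. It equals $H^+$ and $H^-$ on open subsets whose proportions are arbitrarily near $\pi$ and $1-\pi$. We call this operation a *splitting*, and we discard the rest of the set.

For positive definite $H$, put

$$s(H):=\det H/H_{11},\qquad k(H):=(-H_{12}/H_{11},1).$$

Then $\langle He_1,k(H)\rangle=0$ and $\langle Hk(H),k(H)\rangle=s(H)$. A splitting with $\xi=e_2$ changes $s(H)$ by $\beta^\pm$, and leaves $He_1$ and $k(H)$ unchanged.

Let $\varepsilon_j:=2^{-j}\varepsilon_0$ with $\varepsilon_0$ small. Start from $g_0(q):=\frac12(q_1^2+\varepsilon_0^2q_2^2)$ and the open unit square $E_0$. Suppose that $g_j$ is smooth with positive definite Hessian, and that on an open set $E_j$ this Hessian takes finitely many values, all with $s(H)\le\varepsilon_j^2$. Choose $\rho\in(0,\varepsilon_j)$, as small as the earlier stages require, and let $A:=\rho^{-2}\varepsilon_j^{-1}$. We obtain $g_{j+1}$ and $E_{j+1}\subset E_j$ in three steps.

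1. Split with $\xi=e_2$ so that $s(H)$ becomes either $\varepsilon_j$ or a small number $s_0\le\varepsilon_{j+1}^2/(2A)$. Discard the first part, whose proportion is at most $\varepsilon_j$.

2. Consider a remaining open set with constant Hessian $H$, and let $s=s(H)$. Choose $k=\ell\,k(H)$, with $\ell>0$ so small that $\|k\|\le\varepsilon_j$ and $\delta^2g(q;k)=\ell^2s$ on an open subset of nearly full measure. Keep this subset. We require all later changes to be so small in the uniform norm that, on it,
$$\delta^2g(q;k)\le2\ell^2s.\tag{13}$$
Split with $\xi=e_2$ so that $s$ becomes either $As$ or $s/2$. The first part has proportion about $1/(2A-1)$ and passes to step 3. On the second part repeat step 2. After finitely many repetitions the second part has measure at most $\varepsilon_j$, and we discard it.

3. Where $s(H)=As$, put $\xi:=He_1/\sqrt{H_{11}}+\sqrt{As}\,e_2$, so that $\xi\xi^T\le2H$. Split $H$ into $H^\pm=H\pm\rho\,\xi\xi^T$. Then $s(H^\pm)\le2As\le\varepsilon_{j+1}^2$. For the vector $k$ of step 2,
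$$\langle H^\pm e_1,k\rangle^2=\rho^2H_{11}A\,\ell^2s=H_{11}\ell^2s/\varepsilon_j.\tag{14}$$
On the sets we keep, the first column of the Hessian changes only in step 3. We require the later values of $\rho$ to be so small that the left side of (14) loses at most half its value.

Each stage imposes finitely many requirements on the later ones. It changes the Hessian by $O(\varepsilon_j)$ uniformly and discards a set of measure $O(\varepsilon_j)$. If $\varepsilon_0$ is small, all Hessians therefore stay within $\frac12$ of $\operatorname{diag}(1,0)$, the functions $g_j$ converge in $C^2$ to a convex $g$, and $E:=\bigcap E_j$ has positive measure. Relations (13) and (14) give (12). □

PROPOSITION 7.2. *There is a convex body $K\subset\mathbb R^3$ with the following property. For $(a,u_0)$ in a set of positive measure, the problem*

$$\min\{x_3-ux_1-\langle a,x\rangle:\ x\in K\}$$

*has a $C^2$ value function near $u_0$, and at its solution $x_0$ one has $T^2_K(x_0,d)=\emptyset$ for every nonzero $d\in S(L)$. Moreover, $v''(u_0)<0=v(Q)$.*

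*Proof.* Take $g$ and $E$ from Lemma 7.1, and let $\psi:=g^*$. Let $K$ be the epigraph of $\psi$, truncated at a large height. Consider the $(a,u_0)$ with $a_3<1$ and

$$q:=(a_1+u_0,a_2)/(1-a_3)\in E.$$

The solution is $x_0=(\nabla g(q),\psi(\nabla g(q)))$, and the value is $-(1-a_3)g(q)$. By (12), the matrix $H=g''(q)$ is singular and $He_1\ne0$. So $v''(u_0)<0$, and the range of $H$ is $\mathbb RHe_1$.

A nonzero $d\in S(L)$ has the form $(\zeta,\langle q,\zeta\rangle)$ with $\zeta\neq0$. Suppose that $T^2_K(x_0,d)\ne\emptyset$. Then $\psi_q(t\zeta+t^2w_t)=O(t^2)$ as $t\downarrow0$, for some bounded $w_t$. By (4), $\zeta$ is a multiple of $He_1$.

Choose the signs of the $k_j$ so that $\alpha_j:=\langle\zeta,k_j\rangle>0$. By (12), there are $\theta_j\downarrow0$ with $g_q(k_j)\le\theta_j^2\alpha_j^2$. At $t=\theta_j\alpha_j$, Fenchel's inequality gives

$$\psi_q(t\zeta+t^2w_t)\ge t\alpha_j-g_q(k_j)-O(t^2)\ge t^2(\theta_j^{-1}-O(1)),$$

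a contradiction. So only $d=0$ has finite cost in $(Q)$, and this cost is $0$. □

For these data $S(L)$ contains the nonzero derivative of the solution. Hypothesis (H) of [3], which requires a nonempty inner tangent set, fails in this direction.

With infinitely many variables, even $(\hat Q)$ may leave a gap for all $a$ in a Hilbert cube.

*Example* 7.3. Choose intervals $I_i$ of length $1/i$ that cover each real number infinitely often. Choose $C^2$ functions $\phi_i$ with

$$\phi_i(0)=\phi_i'(0)=0,\qquad0\le\phi_i''\le1,\qquad\phi_i''=1\text{ on }I_i,\qquad\textstyle\int\phi_i''\le2/i.$$

In $\mathbb R\times\ell^2$, minimize

$$\tfrac12s^2-(u+a_0)s+\sum_{i\ge1}(2^{-i}-a_i)y_i$$

over $K:=\{(s,y):y_i\ge\phi_i(s)\text{ for all }i\}$. Let $u$ and $a_0$ be arbitrary, and let $|a_i|<2^{-i}$ for $i\ge1$.

At the solution $y_i=\phi_i(s)$. The problem thus reduces to a strongly convex $C^2$ problem in $s$, and $v''(u)<0$. A nonzero element of $S(L)$ has the form $\theta\,(1,(\phi_i'(s))_i)$ with $\theta\ne0$. An outer second-order tangent vector $w$ in this direction would satisfy

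$$w_i\ge\phi_i'(s)w_0+\theta^2\phi_i''(s)\qquad\text{for all }i\ge1,$$

which is impossible in $\ell^2$. Hence $v(\hat Q)=0>v''(u)$.

**8. Conclusion and further problems.** With finitely many variables, the curvature term of [3], taken along sequences, is generically exact for every convex constraint set. We collect the main statements.

THEOREM 8.1. *Let $f$ and $G$ be of class $C^2$ on $\mathbb R^n\times\mathbb R$, and let $K$ be a closed convex subset of a Banach space. There is a null set $\mathcal N\subset\mathbb R^n\times\mathbb R$ with the following property. Suppose that*

(i) *$(a,u_0)\notin\mathcal N$,*

(ii) *$x_0$ is a local solution of $(P_{a,u_0})$,*

(iii) (DCQ) *holds at $(x_0,u_0)$.*

*Then:*

(a) *Multipliers exist, and quadratic growth holds at $x_0$.*

(b) *The local value function has the expansion* (9), *with second-order coefficient given by* (10).

(c) *Every $o(t^2)$-optimal path is differentiable at $t=0$, and its derivative is the unique solution of $(\hat Q)$.*

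The minimizing sequence in (10) depends on the point. The proof shows that it can be extracted from any sequence fixed in advance, the null set then depending on that choice. We have not determined whether one subsequence serves almost all points at once. It also remains to find which infinite-dimensional problems share the generic property; Example 7.3 shows that some hypothesis is needed.

**Appendix A. A parabolic form of Alexandrov's theorem.** We must show that the error in $\nabla g(q+se)-\nabla g(q)=sHe+o(s)$ can be removed at a cost $o(s^2)$, up to a displacement $O(s^2)$. To this end we measure the error against the sublevel sets of $g_q$, which may be arbitrarily long and thin. We show that at each small scale it is small for most $q$.

Let $\gamma$ be a differentiable, strongly convex function on $\mathbb R^m$. Put

$$D(q',q):=\gamma(q')-\gamma(q)-\langle\nabla\gamma(q),q'-q\rangle,$$

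$$S(q):=\{k:D(q+k,q)\le1\},\qquad M(q):=\{k:\gamma(q+k)+\gamma(q-k)-2\gamma(q)\le1\}.$$

These are convex bodies, $M(q)$ is symmetric, and $M(q)\subset S(q)$. They depend continuously on $q$, and so do their John ellipsoids. Let $E(q)$ be the John ellipsoid of $\frac18M(q)$, so that

$$E(q)\subset\tfrac18M(q)\subset\sqrt m\,E(q).$$

The letter $C$ denotes constants depending only on $m$.

Second differences are convex in $k$ and vanish at $k=0$. Therefore, if $N$ is a symmetric convex set, $c\in\mathbb R^m$, and $\alpha\ge1$,

$$D(\cdot,c)\le\alpha\ \text{ on }q+N\quad\Longrightarrow\quad N\subset2\alpha M(q).\tag{15}$$

The sets $M(q)$ are analogues of Macbeath regions, and part (a) below is the comparison principle of Ewald, Larman, and Rogers [14].

LEMMA A.1. (a) *If $q\in c+\frac18M(c)$, then $\frac14M(c)\subset M(q)\subset4M(c)$.*

(b) *For $\theta\in\{\frac12,1\}$ and measurable $F\ge0$, let $A_\theta F(c)$ be the mean of $F$ on $c+\theta E(c)$. Then*

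$$C^{-1}\int F\le\int A_\theta F\le C\int F.$$

*Proof.* (a) If $q\in c+\frac12M(c)$, then $D(\cdot,c)\le1$ on $q+\frac12M(c)$, and (15) gives $\frac14M(c)\subset M(q)$. If $q\in c+\frac18M(c)$, it follows that $c\in q+\frac12M(q)$, and we may exchange $c$ and $q$.

(b) Fix $q$. If $q\in c+\theta E(c)$, then (a) shows that $c\in q+\frac12M(q)$ and that $|E(c)|$ is comparable to $|M(q)|$. Conversely, by (a), every $c\in q+(64\sqrt m)^{-1}M(q)$ satisfies $q\in c+\frac12E(c)$. So the integral in $c$ of the kernel of $A_\theta$ lies between $C^{-1}$ and $C$. Fubini's theorem concludes. □

The set $S(q)$ can be much larger than $M(q)$. This happens at few points, with a bound independent of $\gamma$.

LEMMA A.2. *Suppose that $S(q)\subset\mathbb B$ for all $q$. For every ball $U$ and every $A>0$, the set $Z:=\{q\in U:S(q)\not\subset A\,M(q)\}$ satisfies $|Z|\le C|U+\mathbb B|/A$.*

*Proof.* We may assume that $\delta:=16m(2m+1)/A<1$. For $p\in\mathbb R^m$, set

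$$L(p):=\{q'\in p+(4m+2)M(p):\ D(q',p)\le2m+1\}.$$

This convex set contains $p+M(p)$.

Given $q$, let $c+J$ be the John ellipsoid of $q+S(q)$, with $J$ centered at the origin. Thus $c+J\subset q+S(q)\subset c+mJ$. Put $N(q):=c+\frac12J$, and let $p\in N(q)$. We claim that

$$\tfrac14J\subset M(p)\subset3mJ\qquad\text{and}\qquad q\in L(p).\tag{16}$$

The function $\phi:=D(\cdot,q)$ is at most 1 on $p+\frac12J$, so (15) gives the first inclusion. If $k\in M(p)$, then $\phi(p\pm k)\le3$, and hence $p\pm k\in q+3S(q)$. Subtracting gives $2k\in6mJ$, which is the second inclusion.

Next, $q-p\in(m+\frac12)J\subset(4m+2)M(p)$. Moreover $\langle\nabla\phi(p),k\rangle\le1$ for $k\in\frac12J$, so

$$D(q,p)\le\langle\nabla\phi(p),p-q\rangle\le2m+1.$$

This proves (16).

Suppose in addition that $q\in\delta p+(1-\delta)L(p)$. Then $q+\delta M(p)\subset L(p)$. By (15) and (16),

$$S(q)\subset2mJ\subset8mM(p)\subset8m(4m+2)\delta^{-1}M(q)=A\,M(q),$$

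so $q\notin Z$.

Consequently, for fixed $p$, the points $q\in Z$ with $p\in N(q)$ lie in $L(p)\setminus(\delta p+(1-\delta)L(p))$. This set has measure at most $C\delta|M(p)|$. For these points, (16) also gives $|N(q)|\ge C^{-1}|M(p)|$. Since $N(q)\subset U+\mathbb B$,

$$|Z|=\int_{U+\mathbb B}\ \int_{\{q\in Z:\,p\in N(q)\}}\frac{dq}{|N(q)|}\,dp\le C\delta\,|U+\mathbb B|.\qquad\square$$

On each ellipsoid we shall use the following compactness lemma. The idea of gaining compactness from a weak type estimate also appears in [10].

LEMMA A.3. *For each $\varepsilon>0$ there is $\eta>0$ with the following property. Let $\phi:\mathbb B\to[0,1]$ be convex with Lipschitz gradient, let $\|b\|\le\frac14$, and suppose that $\int_{\mathbb B}|\langle\phi''b,b\rangle-\kappa|\le\eta$ for some constant $\kappa$. Then*

$$\big|\{y\in\tfrac12\mathbb B:\ \|\nabla\phi(y+b)-\nabla\phi(y)-\phi''(y)b\|>\varepsilon\}\big|\le\varepsilon.$$

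*Proof.* Otherwise there are counterexamples $\phi_i,b_i,\kappa_i$ with $\eta_i\to0$. After rotations, $b_i=\beta_i(1,0,\dots,0)$ with $\beta_i\ge0$. The vector in the statement is the gradient of

$$\rho_i(y):=\phi_i(y+b_i)-\phi_i(y)-\beta_i\partial_1\phi_i(y).$$

By convexity, the Hessians $\phi_i''$ are bounded in $L^1$ on compact subsets of the open ball. Passing to a subsequence, we may assume that $\phi_i$ and $\nabla\phi_i$ converge in $L^1$ on such subsets, and that $\beta_i\to\beta$. We show that $\nabla\rho_i\to0$ in $L^1(\frac12\mathbb B)$, which is a contradiction.

If $\beta=0$, this follows from $\|\nabla\rho_i\|_{L^1(\frac12\mathbb B)}\le C\beta_i$. Let $\beta>0$. The $\kappa_i$ are bounded, so we may assume that $\partial_{11}\phi_i$ converges to a constant in $L^1(\mathbb B)$.

For a compactly supported $W$ with Lipschitz gradient, the Calderón–Zygmund inequality [24, Chaps. II–III] states that

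$$|\{|\partial_{1l}W|>\alpha\}|\le C\alpha^{-1}\Big\|\sum_h\partial_{hh}W\Big\|_{L^1}\qquad(\alpha>0).$$

Dilating the first variable gives, for $l\ge2$ and every $\mu>0$,

$$|\{|\partial_{1l}W|>\alpha\}|\le C\alpha^{-1}\big(\mu\|\partial_{11}W\|_{L^1}+\mu^{-1}\|W''\|_{L^1}\big).$$

Take $W=\chi(\phi_i-\phi_j)$, where $\chi$ is a cutoff supported in the open ball and equal to 1 near $\frac12\mathbb B$. As $i,j\to\infty$, the first norm tends to 0 and the second stays bounded. Hence $\partial_{1l}\phi_i$ is Cauchy in measure on $\frac12\mathbb B$. It is also uniformly integrable there, because

$$|\partial_{1l}\phi_i|\le(\partial_{11}\phi_i)^{1/2}(\partial_{ll}\phi_i)^{1/2}.$$

So it converges in $L^1(\frac12\mathbb B)$, and then so does $\nabla\rho_i$. By Taylor's formula in the first variable, $\rho_i$ converges in $L^1(\frac12\mathbb B)$ to a constant. The limit of $\nabla\rho_i$ is therefore zero. □

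From now on $\psi$ is admissible and $g=\psi^*$. Define the measurable function

$$\mu_{t,R}(q,e):=\min_{\|w\|\le R}\ t^{-2}\psi_q(tH(q)e+t^2w).$$

PROPOSITION A.4. *For every $e\in\mathbb R^m$, $\varepsilon>0$, and ball $U$,*

$$\lim_{R\to\infty}\ \limsup_{t\downarrow0}\ \big|\{q\in U:\ \mu_{t,R}(q,e)>\tfrac12\langle H(q)e,e\rangle+\varepsilon\}\big|=0.$$

*Proof.* Rescaling $t$, $R$, and $\varepsilon$, we may assume that $\|e\|\le(64\sqrt m)^{-1}$. For $R\ge2$ and $0<s\le1/R$, we apply the preceding lemmas to

$$\gamma:=s^{-2}g+\tfrac12R^2\|\cdot\|^2.$$

For this function $\frac s2\mathbb B\subset M(q)\subset S(q)\subset\frac2R\mathbb B$. Put

$$\zeta_s(q):=\nabla g(q+se)-\nabla g(q)-sH(q)e.$$

We claim that, as $R\to\infty$ and uniformly in $s\le1/R$,

$$s^{-2}\sup_{k\in S(q)}|\langle\zeta_s(q),k\rangle|\to0\quad\text{in measure on }U.\tag{17}$$

By Lemma A.2, it is enough to prove this with $M(q)$ in place of $S(q)$.

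Let $\kappa(q):=\langle H(q)e,e\rangle$, and let $\omega(c)$ be the mean of $|\kappa-\kappa(c)|$ on $c+E(c)$. Then $\int_{U+\mathbb B}\omega\to0$. Indeed, this would be clear for continuous $\kappa$, because the ellipsoids shrink uniformly. The general case follows by approximation in $L^1$ and the upper bound in Lemma A.1(b).

Write $E(c)=T_c\mathbb B$ with $T_c$ linear, and set

$$\phi(y):=D(c+T_cy,c),\qquad b:=sT_c^{-1}e.$$

Then $0\le\phi\le1$ on $\mathbb B$ and $\|b\|\le\frac14$. For $q=c+T_cy$ we have

$$\langle\phi''(y)b,b\rangle=\kappa(q)+s^2R^2\|e\|^2,\qquad\nabla\phi(y+b)-\nabla\phi(y)-\phi''(y)b=s^{-2}T_c^T\zeta_s(q).$$

By Lemma A.1(a), also $M(q)\subset32\sqrt m\,E(c)$.

Given $\varepsilon'>0$, let $Z$ be the set of $q\in U$ where

$$\sup_{k\in M(q)}|\langle\zeta_s(q),k\rangle|>32\sqrt m\,\varepsilon's^2.$$

Lemma A.3 shows that $Z$ occupies a proportion at most $C\varepsilon'$ of $c+\frac12E(c)$ whenever $\omega(c)$ is small enough. This is the case for all $c\in U+\mathbb B$ outside a set of measure $o(1)$. The lower bound in Lemma A.1(b) gives $|Z|\le C\varepsilon'|U+\mathbb B|+o(1)$. This proves (17).

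Now fix $\theta\in(0,\frac14]$, and let $q$ be a point where the quantity in (17) is at most $\theta$. The vector $\xi:=-(1-\theta)\theta^{-1}\zeta_s(q)$ satisfies $\langle\xi,k\rangle\le s^2$ on $S(q)$. By convexity, $\langle\xi,k\rangle\le s^2\max\{1,D(q+k,q)\}$ for all $k$. Hence

$$s^2\ge\sup_k\Big[\langle\xi,k\rangle-g_q(k)-\frac{s^2R^2}2\|k\|^2\Big]=\min_w\Big[\psi_q(\xi+s^2w)+\frac{s^2\|w\|^2}{2R^2}\Big].$$

So there is $w$ with $\|w\|\le\sqrt2R$ and $\psi_q(\xi+s^2w)\le s^2$.

Put $t:=(1-\theta)s$. Then $\theta s^2\|w\|\le Rt^2$, and

$$tH(q)e+\theta s^2w=(1-\theta)\,(\nabla g(q+se)-\nabla g(q))+\theta\,(\xi+s^2w).$$

Convexity of $\psi_q$ and (5) yield

$$\mu_{t,R}(q,e)\le(1-\theta)^{-2}\big[\tfrac12\kappa(q)+\theta+o(1)\big].$$

The last term does not depend on $R$. As $s\downarrow0$ it tends to zero almost everywhere, and hence in measure on $U$. Since $\kappa$ is bounded, it remains to choose $\theta$ small. □

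*Proof of Theorem* A.5. Fix a sequence tending to zero; all values of $t$ below are taken from it. Enumerate the rational vectors as $e^1,e^2,\dots$. By Proposition A.4 and Fatou's lemma, almost every $q$ has the following property. For each $j$ there is $R$ such that, for arbitrarily small $t$,

$$\mu_{t,R}(q,e^l)\le\tfrac12\langle He^l,e^l\rangle+1/j\qquad(l=1,\dots,j).\tag{18}$$

Also, for almost every $q$, the origin is in the relative interior of

$$N:=\partial\psi_q(0)=\{k:g_q(k)=0\}.$$

This is known [12], and it follows as well from Lemma A.2, applied to the preceding $\gamma$ with $R=2$. Indeed, for almost every $q$ there is $A$ such that $S(q)\subset A\,M(q)$ for arbitrarily small $s$. For small $k\in N$ we then have $g_q(-k/A)\le s^2$ for these $s$, and so $-k/A\in N$.

Fix $q$ with both properties. Set

$$\Psi_t(e,w):=t^{-2}\psi_q(tHe+t^2w),\qquad\nu(e):=\tfrac12\langle He,e\rangle.$$

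The function $\Psi_t$ is jointly convex. Let $P$ be the orthogonal projection onto $V:=\operatorname{span}N$. Since $N$ contains a ball of $V$ around the origin, of radius $\delta$ say,

$$\psi_q(\zeta)\ge\delta\|P\zeta\|\qquad\text{and}\qquad PH=0.\tag{19}$$

The closure of the directional derivative of $\psi_q$ at $0$ is the support function of $N$ [18, Thm. 23.2]. So each $w'\perp V$ is the limit of vectors $w'_t$ with $\psi_q(tw'_t)=o(t)$.

We next bound the vectors $w$ in (18) independently of $j$. Fix $j$. Along a subsequence common to all $e\in\{e^1,\dots,e^j\}$, we have $w_t\to w$ with $\Psi_t(e,w_t)\le\nu(e)+1/j$. By (19), $\|Pw\|\le(\nu(e)+1)/\delta$.

Take $w':=He-w+Pw$, which is orthogonal to $V$, and put $\tilde w_t:=(1-t)w_t-He+w_t'$. Then $\tilde w_t\to Pw$ and

$$tHe+t^2\tilde w_t=(1-t)(tHe+t^2w_t)+t\,(tw'_t).$$

By convexity, $\Psi_t(e,\tilde w_t)\le\nu(e)+1/j+o(1)$. We can therefore choose $t_j\downarrow0$ and, for $e\in\{e^1,\dots,e^j\}$, vectors $w_j(e)$ such that

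$$\|w_j(e)\|\le1+(\nu(e)+1)/\delta,\qquad\Psi_{t_j}(e,w_j(e))\le\nu(e)+2/j.$$

After a diagonal extraction, $w_j(e)$ converges for each rational $e$. This is the required sequence $(t_j)$.

Finally, let $e$ be arbitrary. The limits just obtained are locally bounded as functions of the rational vector. So we can approximate $e$ by rational vectors for which these limits converge. Moving along them slowly enough, we get $(e_j,w_j)\to(e,w)$ with

$$\limsup_j\Psi_{t_j}(e_j,w_j)\le\nu(e).$$

Write $e=(1-\theta_j)e_j+\theta_je_j'$, where $0\le\theta_j\to0$ and the $e'_j$ lie in a fixed simplex with rational vertices. By convexity, there are bounded $w_j'$ for which $\Psi_{t_j}(e'_j,w'_j)$ is bounded for large $j$. The vectors $\hat w_j:=(1-\theta_j)w_j+\theta_jw_j'$ converge, and $\limsup\Psi_{t_j}(e,\hat w_j)\le\nu(e)$. The opposite inequality is (4). □

*Remark.* Let $\varphi$ be any closed proper convex function on $\mathbb R^m$, and take $\psi=\varphi+\frac12\|\cdot\|^2$. The map $(z,\xi)\mapsto z+\xi$ is a bi-Lipschitz bijection from the graph of $\partial\varphi$ onto $\mathbb R^m$. By (4) and Theorem A.5, for almost every $(z,\xi)$ in this graph, the second subderivative of $\varphi$ is attained along parabolas in every direction where it is finite. Thus $\varphi$ is parabolically regular at $z$ for $\xi$ in the sense of [20, Def. 13.65].

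**REFERENCES**

[1] A. D. Alexandrov, *Almost everywhere existence of the second differential of a convex function and some properties of convex surfaces connected with it*, Leningrad State Univ. Annals, Math. Ser., 6 (1939), pp. 3–35.

[2] J. Bolte, A. Daniilidis, and A. S. Lewis, *Generic optimality conditions for semialgebraic convex programs*, Math. Oper. Res., 36 (2011), pp. 55–70.

[3] J. F. Bonnans and R. Cominetti, *Perturbed optimization in Banach spaces I: A general theory based on a weak directional constraint qualification*, SIAM J. Control Optim., 34 (1996), pp. 1151–1171.

[4] J. F. Bonnans and R. Cominetti, *Perturbed optimization in Banach spaces III: Semi-infinite optimization*, SIAM J. Control Optim., 34 (1996), pp. 1555–1567.

[5] J. F. Bonnans, R. Cominetti, and A. Shapiro, *Sensitivity analysis of optimization problems under second order regular constraints*, Math. Oper. Res., 23 (1998), pp. 806–831.

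[6] J. F. Bonnans, R. Cominetti, and A. Shapiro, *Second order optimality conditions based on parabolic second order tangent sets*, SIAM J. Optim., 9 (1999), pp. 466–492.

[7] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[8] R. Cominetti, *Metric regularity, tangent sets and second order optimality conditions*, Appl. Math. Optim., 21 (1990), pp. 265–287.

[9] S. Conti, D. Faraco, and F. Maggi, *A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions*, Arch. Ration. Mech. Anal., 175 (2005), pp. 287–300.

[10] G. De Philippis and F. Rindler, *On the structure of $\mathcal A$-free measures and applications*, Ann. of Math., 184 (2016), pp. 1017–1039.

[11] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim., 26 (2016), pp. 513–534.

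[12] D. Drusvyatskiy and A. S. Lewis, *Generic nondegeneracy in convex optimization*, Proc. Amer. Math. Soc., 139 (2011), pp. 2519–2527.

[13] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, FL, 1992.

[14] G. Ewald, D. G. Larman, and C. A. Rogers, *The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space*, Mathematika, 17 (1970), pp. 1–20.

[15] H. Kawasaki, *An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems*, Math. Programming, 41 (1988), pp. 73–96.

[16] A. Mohammadi, B. S. Mordukhovich, and M. E. Sarabi, *Parabolic regularity in geometric variational analysis*, Trans. Amer. Math. Soc., 374 (2021), pp. 1711–1763.

[17] S. M. Robinson, *Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems*, SIAM J. Numer. Anal., 13 (1976), pp. 497–513.

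[18] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[19] R. T. Rockafellar, *Maximal monotone relations and the second derivatives of nonsmooth functions*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 2 (1985), pp. 167–184.

[20] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[21] J. Ross and D. Witt Nyström, *Differentiability of the argmin function and a minimum principle for semiconcave subsolutions*, arXiv:1808.04402, 2018.

[22] A. Shapiro, *Directionally nondifferentiable metric projection*, J. Optim. Theory Appl., 81 (1994), pp. 203–204.

[23] J. E. Spingarn and R. T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res., 4 (1979), pp. 425–430.

[24] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, NJ, 1970.
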